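# Predictive Least Squares with No Bound on the Order: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

The predictive least-squares estimate of the order $m$ of a nested linear regression is studied when every order is searched. The regressors are deterministic. Regularity conditions are placed on the first $K>m$ of them only, and the infinitely many others are arbitrary. Let $D_n$ be the log-determinant of the information that $n$ observations carry about coefficients $m+1,\dots,K$. For independent centred errors with a common variance, bounded densities and bounded moments of each order, the estimate is consistent in probability if $\liminf D_n/\ln^*n>2$, where $\ln^*n$ counts the logarithms needed to bring $n$ down to one. For normal errors it is consistent almost surely if $\liminf D_n/\ln n>2$, and neither constant 2 can be lowered.

## 1. Introduction

The predictive least-squares (PLS) rule of Rissanen (1986) predicts each observation from the earlier ones, and selects the number of regressors that gives the smallest sum of squared prediction errors. Rissanen proved consistency in probability for normal errors and finitely many deterministic regressors, whose sample moment matrices converge to positive definite limits.

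Much has been added since. Autoregressions were treated by Wax (1988) and, with almost sure convergence, by Hemerly & Davis (1989) and Hannan, McDougall & Poskitt (1989). Wei (1992), whose work is the closest to ours, split the criterion into a measure of fit and a penalty, and proved strong consistency in stochastic regression. Speed & Yu (1993) studied selection and prediction in normal regression, and Lai & Lee (1997) covered nonlinear and ARMA models. Ing (2007) allowed the largest autoregressive order to grow almost as fast as $n^{1/2}$, for a criterion that omits the early errors.

As far as we know, all these consistency theorems confine the order to a prescribed range and impose conditions on every candidate model. For other criteria and models the prescribed range has been removed, notably by Csiszár & Shields (2000) for BIC and Markov chains. But BIC has an explicit penalty that increases with the order, whereas in PLS a further regressor may cost nothing.

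In this paper we remove the bound on the order together with all conditions on the late regressors. For deterministic designs and the errors described above, we show that the regressors after the $K$th, whatever they are, lower the criterion by at most $(2+o(1))\sigma^2\ln^*n$ in probability, where $\sigma^2$ is the error variance. For normal errors the almost sure bound is $(2+o(1))\sigma^2\ln n$, and both bounds are attained along subsequences. Thus Rissanen's theorem holds with infinitely many regressors if just the first $m+1$ satisfy his condition, and it holds almost surely if the first $m+3$ do. Unlike several of the papers cited, we do not treat regressors that depend on past responses.

## 2. Prediction errors of all orders

Let $x_j=(x_{jt})_{t\ge1}$, for $j=1,2,\dots$, be deterministic real sequences. A finite list is padded with zero sequences. Put $\boldsymbol x(t,k)=(x_{1t},\dots,x_{kt})^{\mathsf T}$, let $\boldsymbol X(t,k)$ be the $t\times k$ matrix with rows $\boldsymbol x^{\mathsf T}(1,k),\dots,\boldsymbol x^{\mathsf T}(t,k)$, and write $\boldsymbol C(t,k)=\boldsymbol X^{\mathsf T}(t,k)\boldsymbol X(t,k)$ and $\boldsymbol y(t)=(y_1,\dots,y_t)^{\mathsf T}$.

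Let $\kappa_t$ be the largest $k$ for which $\boldsymbol C(t-1,k)$ is invertible, or zero if there is none. It is nondecreasing in $t$ and at most $t-1$. We call the instant $t$ *active* for the order $k$ if $k\le\kappa_t$, and *frozen* otherwise. At an active instant the prediction error is

$$e_t(k)=y_t-\boldsymbol x^{\mathsf T}(t,k)\boldsymbol C^{-1}(t-1,k)\boldsymbol X^{\mathsf T}(t-1,k)\boldsymbol y(t-1),\qquad e_t(0)=y_t,$$

and we put $\mu_t(k)=\boldsymbol x^{\mathsf T}(t,k)\boldsymbol C^{-1}(t-1,k)\boldsymbol x(t,k)$, with $\mu_t(0)=0$. At a frozen instant we follow Rissanen and fit only as many coefficients as the past determines, so that $e_t(k)=e_t(\kappa_t)$ and $\mu_t(k)=\mu_t(\kappa_t)$. The criterion is

$$I_n(k)=\sum_{t=1}^n e_t^2(k),$$

and $\hat k(n)$ is its smallest minimizer over **all** $k\ge0$. The minimizer exists because $I_n(k)$ is constant for $k\ge n-1$.

## 3. Gain from further regressors

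Suppose that the first $K$ regressors are given and include the true ones. Any choice of $x_{K+1},x_{K+2},\dots$ will be called a *continuation*. Its effect is measured by the gain

$$G_n=\max_{k\ge K}\,[I_n(K)-I_n(k)].$$

We first describe informally where a gain comes from. For fixed $t$, the prediction of $y_t$ moves like a random walk as $k$ increases. A continuation can run the walks for several instants at widely different speeds, so that at some order all of them are close to their observations at once. Each such instant gains about $\sigma^2$. Two walks can share one scale of speed, but three cannot, because a three-dimensional walk is transient. Each new scale requires exponentially more regressors than the last. So $n$ regressors give about $\ln^*n$ scales, and a gain of about $2\sigma^2\ln^*n$.

Moment conditions on the errors cannot by themselves control the gain, as the next example shows. Let the $y_t$ be independent fair signs, so that the true order is zero. Define a strictly lower triangular matrix $\boldsymbol P$ by

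$$(\boldsymbol Py)_t=y_{t-1}\quad(2\le t\le6),\qquad(\boldsymbol Py)_t=\tfrac12(y_5+y_6)\quad(t\ge7),$$

and take the columns of $(\boldsymbol I-\boldsymbol P)^{-1}$ as regressors. The first regressor is identically one, and $\kappa_t=t-1$. The prediction of order $t-1$ is $(\boldsymbol Py)_t$, since both linear rules predict the first $t-1$ regressors exactly. With probability $1/32$ we have $y_1=\dots=y_5=-y_6$, and then $I_n(n)=n-1<n=I_n(0)$ for all $n\ge6$. For this reason we shall assume that the errors have densities.

## 4. Consistency

Let the data be generated by

$$y_t=f_t+\varepsilon_t,\qquad f_t=\boldsymbol\theta^{\mathsf T}\boldsymbol x(t,m),$$

where $m\ge0$, and $\theta_m\neq0$ if $m\ge1$. Define, with $\det\boldsymbol C(n,0)=1$,

$$D_n(j,k)=\ln\frac{\det\boldsymbol C(n,k)}{\det\boldsymbol C(n,j)},\qquad \Delta_n(k)=\min_{\boldsymbol\beta}\sum_{t=1}^n[f_t-\boldsymbol\beta^{\mathsf T}\boldsymbol x(t,k)]^2 .$$

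Let $\ln^*n$ be the least number of applications of $\ln$ that take $n$ to a value at most 1. We fix $K>m$ and assume the following.

**(E)** The $\varepsilon_t$ are independent, with mean zero and variance $\sigma^2>0$. Their densities are uniformly bounded, and $\sup_t\mathsf E|\varepsilon_t|^p<\infty$ for every $p$.

**(R1)** $\boldsymbol C(t,K)$ is invertible from some first instant $t_K$ onwards, and $\mu_t(K)\to0$.

**(R2)** $D_n(m,m+1)\to\infty$. For each $k<m$, $\Delta_n(k)\to\infty$ and $\limsup\sigma^2D_n(k,m)/\Delta_n(k)<1$.

Conditions (R1) and (R2) involve only the first $K$ regressors, and the estimate makes no use of $K$. We call the errors *sub-Gaussian* if, in addition to (E), $\sup_t\mathsf E\exp(a\varepsilon_t^2)<\infty$ for some $a>0$.

**THEOREM 1** *Assume* (E), (R1) *and* (R2).

(i) *If $\liminf D_n(m,K)/\ln^*n>2$, then $\hat k(n)\to m$ in probability for every continuation.*

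(ii) *If the errors are normal and $\liminf D_n(m,K)/\ln n>2$, then $\hat k(n)\to m$ almost surely for every continuation. For sub-Gaussian errors the same holds with 2 replaced by a finite constant $\Lambda$ that depends only on their distributions.*

(iii) *Let the errors be normal. If $\liminf D_n(m,K)/\ln^*n<2$, some continuation gives $\liminf\mathsf P\{\hat k(n)=m\}=0$. If $\liminf D_n(m,K)/\ln n<2$, some continuation gives $\hat k(n)\neq m$ infinitely often, almost surely.*

Rissanen's condition on $K$ regressors implies that

$$n^{-1}\boldsymbol C(n,K)\ \text{ converges to a positive definite matrix.}\tag{4.1}$$

Under (4.1) we have $|\boldsymbol x(t,K)|^2=o(t)$ and $D_n(j,k)=(k-j)\ln n+O(1)$ for $j<k\le K$, while $\Delta_n(k)/n$ has a positive limit for $k<m$. Hence (R1) and (R2) hold, and we obtain the following.

**COROLLARY** *Assume* (E). *If* (4.1) *holds for $K=m+1$, then $\hat k(n)\to m$ in probability for every continuation. The convergence is almost sure if the errors are normal and* (4.1) *holds for $K=m+3$, or if they are sub-Gaussian and* (4.1) *holds for every $K$. For normal errors,* (4.1) *with $K=m+1$ does not suffice for almost sure convergence.*

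The theorem leaves the cases of equality undecided. Among them is almost sure convergence under (4.1) with $K=m+2$.

Theorem 1 rests on the following description of the worst gain.

**THEOREM 2** *Assume* (E) *and* (R1).

(i) *For every continuation and every $\delta>0$, $\mathsf P\{G_n>(2+\delta)\sigma^2\ln^*n\}\to0$.*

(ii) *For every continuation, $\limsup G_n/\ln n$ is almost surely at most $2\sigma^2$ for normal errors, and at most $\Lambda\sigma^2$ for sub-Gaussian errors.*

(iii) *Let the errors be normal, and let $\mathcal N$ be an infinite set of positive integers. There are a continuation and a sequence $n_i\to\infty$ in $\mathcal N$ for which $G_{n_i}/\ln^*n_i\to2\sigma^2$ in probability. There are also a continuation and such a sequence for which $\max_{n_i/2<t\le n_i}G_t/\ln n_i\to2\sigma^2$ in probability.*

Appendix A contains preliminary results. Parts (i) and (ii) of both theorems are proved in Appendix B, and parts (iii) in Appendix C.

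## Appendix A

By rescaling we take $\sigma=1$. The letters $A$, $A_p$ and $a$ denote positive constants that may change from line to line. They may depend on the error distributions and the first $K$ regressors, but not on $n$ or the continuation. We use three published inequalities, stated here under (E).

(a) *Whittle (1960).* Let $p\ge2$, and let $Q=\varepsilon^{\mathsf T}\boldsymbol M\varepsilon$ with $\boldsymbol M$ finite and symmetric. Then $\|v^{\mathsf T}\varepsilon\|_p\le A_p|v|$ for every finite vector $v$, and $\|Q-\mathsf EQ\|_p\le A_p(\operatorname{var}_0Q)^{1/2}$, where $\operatorname{var}_0Q=2\operatorname{tr}\boldsymbol M^2$. Note that $\operatorname{var}_0Q$ is the variance of $Q$ under standard normal errors, and may be computed as such.

(b) *Móricz (1976).* Let $p>2$ and $v_0\le\dots\le v_r$. If $\|Z_j-Z_i\|_p\le(v_j-v_i)^{1/2}$ whenever $i<j$, then $\|\max_j|Z_j-Z_0|\,\|_p\le A_p(v_r-v_0)^{1/2}$.

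(c) *Rudelson & Vershynin (2015).* If $v_1,\dots,v_d$ are orthonormal, the joint density of $v_1^{\mathsf T}\varepsilon,\dots,v_d^{\mathsf T}\varepsilon$ is at most $A^d$.

Suppose that $Z_0=v_0=0$, that $v_j$ is nondecreasing, and that $\|Z_j-Z_i\|_4\le A(v_j-v_i)^{1/2}$ for $i<j$. Apply (b) and Markov's inequality to each range $2^lx\le x+v_j<2^{l+1}x$, and sum over $l\ge0$. This gives

$$\mathsf P\{|Z_j|>(x+v_j)^{2/3}\text{ for some }j\}\le Ax^{-2/3}\qquad(x\ge1).\tag{A.1}$$

In particular, $Z_j=O(1+v_j^{2/3})$ almost surely.

Write $e_t(k)=r_t^{\mathsf T}(k)y$. The vector $r_t(k)$ is supported on $\{1,\dots,t\}$, its $t$th entry is 1, and $|r_t(k)|^2=1+\mu_t(k)$. Let $\mathcal R_t(j)$ be the space of vectors supported on $\{1,\dots,t\}$ that are orthogonal to $x_1,\dots,x_j$. The first lemma is the familiar geometry of recursive residuals (Brown, Durbin & Evans, 1975).

**LEMMA 1** *Let $t$ be active for $j$. Then $\mathcal R_t(j)$ is the orthogonal sum of $\mathcal R_{t-1}(j)$ and the line through $r_t(j)$. Also $r_t(j)-r_t(k)\in\mathcal R_{t-1}(j)$ for every $k\ge j$.*

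*Proof.* Least squares predicts each fitted regressor exactly, so $r_t(k)\in\mathcal R_t(j)$ for $k\ge j$. Since the $t$th entries agree, the second statement follows. The first $t-1$ entries of $r_t(j)$ form a vector in the column space of $\boldsymbol X(t-1,j)$, so $r_t(j)\perp\mathcal R_{t-1}(j)$. The two spaces have dimensions $t-j$ and $t-1-j$. ∎

Thus, for a fixed order, the vectors $r_t(k)$ at the active instants are orthogonal. For a fixed instant,

$$|r_t(k)-r_t(l)|^2=\mu_t(k)-\mu_t(l)\qquad(l\le k).\tag{A.2}$$

Fix $j\le K$. For $t>t_K$ and $k\ge j$ put

$$\eta_t=r_t^{\mathsf T}(j)\varepsilon,\qquad b_t(k)=[r_t(j)-r_t(k)]^{\mathsf T}\varepsilon,\qquad c_t=1+\mu_t(j),\qquad\nu_t(k)=\mu_t(k)-\mu_t(j).$$

Then $\eta_t$ and $b_t(k)$ are uncorrelated, with variances $c_t$ and $\nu_t(k)$.

Let $\mathcal G_t$ be generated by the variables $v^{\mathsf T}\varepsilon$ with $v\in\mathcal R_t(j)$. By Lemma 1, $b_t(k)$ is $\mathcal G_{t-1}$-measurable and $\eta_t$ is $\mathcal G_t$-measurable. Under normal errors $\eta_t$ is independent of $\mathcal G_{t-1}$. Hence, for a finite set $S$ of instants and $j\le l\le k$,

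$$\operatorname{var}_0\sum_{t\in S}\eta_t[b_t(k)-b_t(l)]=\sum_{t\in S}c_t[\nu_t(k)-\nu_t(l)].\tag{A.3}$$

Suppose further that every $t\in S$ is active for $k$ and has $\nu_t(k)\le1$. Then $(b_t(k))_{t\in S}$ is the difference of two vectors, each with uncorrelated components of variance at most $1+\max_Sc_t$. Its covariance matrix $\boldsymbol\Gamma$ therefore has norm at most $4(1+\max_Sc_t)$, and

$$\operatorname{var}_0\sum_{t\in S}b_t^2(k)=2\operatorname{tr}\boldsymbol\Gamma^2\le8\Big(1+\max_Sc_t\Big)\sum_{t\in S}\nu_t(k).\tag{A.4}$$

The comparison of two fixed orders is an expansion of the kind found by Wei (1992). We prove it under our assumptions.

**LEMMA 2** *Assume* (E) *and* (R1). *If $j<k\le K$ and $k\ge m$, then almost surely*

$$I_n(k)-I_n(j)=[1+o(1)]D_n(j,k)-[1+o(1)]\Delta_n(j)+O(1).$$

*Moreover, $D_n(j,k)$ is nondecreasing for $n\ge t_K$.*

*Proof.* We may discard finitely many instants, and so assume that $t>t_K$ and $\nu_t(k)\le1$. With $\lambda_t=r_t^{\mathsf T}(j)f$ we have

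$$e_t^2(k)-e_t^2(j)=b_t^2(k)-2\eta_tb_t(k)-\lambda_t^2-2\lambda_t\eta_t .$$

By (a), (A.3), (A.4) and the orthogonality of the $r_t(j)$, inequality (A.1) applies to the partial sums of $b_t^2(k)-\nu_t(k)$, of $\eta_tb_t(k)$, and of $\lambda_t\eta_t$. Therefore

$$I_n(k)-I_n(j)=[1+o(1)]\sum\nu_t(k)-[1+o(1)]\sum\lambda_t^2+O(1).$$

Since $\det\boldsymbol C(t,k)=[1+\mu_t(k)]\det\boldsymbol C(t-1,k)$, the increment of $D_t(j,k)$ is $\ln[1+\nu_t(k)/c_t]$. By Lemma 1, the increment of $\Delta_t(j)$ is $\lambda_t^2/c_t$. Finally, $c_t\to1$ and $\nu_t(k)\to0$, by (R1) and (A.2). ∎

## Appendix B

From now on $j=K$ in the notation above, $k\ge K$, and all instants exceed $t_K$. The earlier instants contribute nothing to $G_n$. We have $e_t(k)=\eta_t-b_t(k)$, with variance $V_t(k)=c_t+\nu_t(k)$. Define

$$g_t(k)=\eta_t^2-e_t^2(k)=2\eta_tb_t(k)-b_t^2(k),$$

$$g_S(k)=\sum_{t\in S}g_t(k),\qquad H_S(k)=\sum_{t\in S}\min\{\nu_t(k),1\}.$$

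We omit the subscript when $S=(t_K,n]$. Thus $G_n=\max_{K\le k\le n}g(k)$ for $n>t_K$. Let $F(k)$ be the set of instants in $(t_K,n]$ that are frozen for $k$.

**LEMMA 3** *Let $x\ge1$. With probability at least $1-Ax^{-1/8}$,*

$$g_{F(k)}(k)\le5x-H_{F(k)}(k)^{3/4}\quad\text{for all }n\text{ and }k.$$

*Proof.* The set $F(k)$ is an interval $(t_K,s]$, and on it $b_t(k)=b_t(\kappa_t)$. Let $Z_s$, $B_s$ and $v_s$ be the sums over $(t_K,s]$ of $\eta_tb_t(\kappa_t)$, $b_t^2(\kappa_t)$ and $\nu_t(\kappa_t)$, respectively. It suffices to show that $2Z_s-B_s\le5x-v_s^{3/4}$ for all $s$.

The calculation (A.3) remains valid when the order depends on $t$. So (A.1) gives $|Z_s|\le(x+v_s)^{2/3}$ for all $s$, except with probability $Ax^{-2/3}$. This settles the case $v_s<x$.

If $v_s>0$ and $B_s\le uv_s$, then the instants with $b_t^2(\kappa_t)\le2u\nu_t(\kappa_t)$ carry at least half of the sum $v_s$. By (c) and Markov's inequality, this has probability at most $Au^{1/2}$. For each $l\ge0$, apply this bound at the first $s$ with $v_s\ge2^lx$, if there is one. We get $B_s\ge8(2^lx)^{3/4}$, except with probability $A(2^lx)^{-1/8}$.

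Since $B_s$ is nondecreasing, outside all these events $v_s\ge x$ implies

$$2Z_s-B_s\le2(2v_s)^{2/3}-8(v_s/2)^{3/4}\le-v_s^{3/4}.\qquad∎$$

**LEMMA 4** *Let $S$ be a finite set of instants active for $k$. Then $g_S(k)\le Q$ for a quadratic form $Q$ with $\mathsf EQ=-H_S(k)$ and $\operatorname{var}_0Q\le AH_S(k)$, whose matrix has norm at most $A$. Here $A$ depends only on an upper bound for the $c_t$ with $t\in S$.*

*Proof.* Take

$$Q=\sum_{t\in S}\Big[\eta_t^2-\min\Big\{1,\frac{c_t+1}{V_t(k)}\Big\}e_t^2(k)\Big].$$

The $t$th term has mean $-\min\{\nu_t(k),1\}$. The form is the difference of two sums of squares, each made of orthogonal linear forms with variances at most $c_t+1$. This bounds the norm. It also bounds $\operatorname{var}_0$ of the part with $\nu_t(k)>1$ by a constant times its number of terms. The part with $\nu_t(k)\le1$ is a sum of the $g_t(k)$, to which (A.3) and (A.4) apply. ∎

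Put $L=\ln^*n$ and let $N\ge20$. The orders $k\in[K,n]$ with $H(k)\le N$ form an interval $\mathcal K_N$. Call an instant $t\le n$ *heavy* at $k$ if $\nu_t(k)\ge N^{20}$. A heavy instant stays heavy as $k$ increases, and at most $N$ instants are heavy anywhere in $\mathcal K_N$. Let $T(k)$ be the set of instants that are both heavy and active at $k$. The next lemma is the source of the term $2\ln^*n$.

**LEMMA 5** *Except with probability $AN^{-2}$, there is no $k\in\mathcal K_N$ at which more than $2L+2$ instants of $T(k)$ have $|e_t(k)|\le N$.*

*Proof.* Give each instant the clock

$$\tau_t(k)=\sum_{K<l\le k}\min\Big\{1,\ln\frac{V_t(l)}{V_t(l-1)}\Big\}.$$

Then $\tau_t(k)<n$ and $V_t(k)\ge\exp\tau_t(k)$. Let $u_0=N$ and $u_{i+1}=\exp(u_i^2/20)$. As $u_{i+1}\ge e^{u_i}$, we have $u_L\ge n$.

The *level* of $t$ at $k$ is the least $i$ with $\tau_t(k)<u_i^2$. It is one of $0,\dots,L$. A heavy instant of level $i$ satisfies

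$$V_t(k)\ge u_i^{20}.\tag{B.1}$$

For $i=0$ this holds because $t$ is heavy, and for $i\ge1$ it holds because $\tau_t(k)\ge u_{i-1}^2$.

Among more than $2L+2$ instants, three have the same level. So fix a level $i$, write $u=u_i$, and fix one of the at most $N^3$ possible triples. The orders in $\mathcal K_N$ at which all three instants are active, heavy and of level $i$ form an interval. There the sum of their clocks is below $3u^2$. Cut the interval into at most $4u^{20}$ pieces, on each of which this sum varies by at most $u^{-18}$.

Let $k_0$ be the first point of a piece. No clock increment within the piece reaches 1, so $V_t(k)-V_t(k_0)\le2u^{-18}V_t(k_0)$ throughout it. By (A.2), (a) and (b) with $p=52$, the three instants satisfy

$$\max_k|e_t(k)-e_t(k_0)|\le u^{-17/2}V_t(k_0)^{1/2}$$

on the piece, except with probability $Au^{-26}$.

Suppose that this holds, and that all three have $|e_t(k)|\le N\le u$ somewhere in the piece. Then (B.1) gives

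$$|e_t(k_0)|\,V_t(k_0)^{-1/2}\le2u^{-17/2}$$

for all three. The three normalized errors are orthonormal linear forms, because the instants are active. By (c), this event has probability at most $Au^{-51/2}$.

Summing over pieces and triples gives at most $AN^3u^{20-51/2}\le Au^{-2}$. Finally, $\sum_iu_i^{-2}\le AN^{-2}$. ∎

*Proof of Theorem 2(i).* Let $n$ be large and $N\ge L^2$. The function $\Phi(k)=\sum_{t\le n}\min\{\nu_t(k),N^{20}\}$ is nondecreasing, and is at most $N^{21}$ on $\mathcal K_N$. Each heavy instant enters $T(k)$ once and leaves it at most once. We can therefore cut $\mathcal K_N$ into at most $2N^{44}$ intervals, called cells, such that on each cell $T(k)$ and the set of heavy instants are constant, and $\Phi$ varies by at most $N^{-23}$.

Consider a cell with first point $k_0$. Put $F=F(k_0)$ and $T=T(k_0)$, and let $S$ consist of the other instants in $(t_K,n]$. The instants in $S$ are active for $k_0$ and are not heavy anywhere in the cell. For $k$ in the cell,

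$$g(k)=g_F(k_0)+g_S(k)+g_T(k).$$

For $l\le k$ in the cell,

$$g_S(k)-g_S(l)=\sum_{t\in S}[2\eta_t-b_t(k)-b_t(l)]\,[b_t(k)-b_t(l)].$$

By (a), (A.2), (A.3), and the inequalities of Minkowski and Cauchy–Schwarz, the $p$-norm of this difference is at most

$$A_p[\Phi(k)-\Phi(l)]^{1/2}+A_p\sum_{t\in S}\nu_t(k)^{1/2}[\nu_t(k)-\nu_t(l)]^{1/2}\le A_pN^{21/2}[\Phi(k)-\Phi(l)]^{1/2}.$$

By (b), the maximum of $|g_S(k)-g_S(k_0)|$ over the cell has $p$-norm at most $A_p/N$.

Take $p=400$. This bound, Lemma 4 and (a) show that the following all hold, except with probability $AN^{-50}$:

$$\max_k|g_S(k)-g_S(k_0)|\le1,$$

$$g_S(k_0)\le-H_S(k_0)+N^{1/8}H_S(k_0)^{1/2}\le N^{1/4}-\tfrac12H_S(k_0),$$

$$\sum_{t\in T}\eta_t^2\le\sum_{t\in T}c_t+N^{1/8}|T|^{1/2}.$$

Now sum the exceptional probabilities over the cells, and use Lemma 3 with $x=N^{1/4}$. Outside an event of probability $AN^{-1/32}$, the conclusion of Lemma 5 holds, and every $k\in\mathcal K_N$ satisfies

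$$g(k)\le7N^{1/4}+\sum_{t\in T}c_t+N^{1/8}|T|^{1/2}-\sum_{t\in T}e_t^2(k)-H_F(k_0)^{3/4}-\tfrac12H_S(k_0).\tag{B.2}$$

Suppose that $g(k)>0$. Since $|T|\le N$, the positive terms in (B.2) total at most $AN\le N^2$. Hence $|e_t(k)|\le N$ for every $t\in T$, and Lemma 5 gives $|T|\le2L+2$. As $c_t\to1$, the sum of any $2L+2$ of the $c_t$ is at most $2L+o(L)$. Using $L\le N^{1/2}$, we obtain

$$0<g(k)\le2L+o(L)+AN^{3/8}-H_F(k_0)^{3/4}-\tfrac12H_S(k_0).\tag{B.3}$$

Apply this for all $N=2^iL^2$ with $i\ge0$. The exceptional probabilities add up to $O(L^{-1/16})$, which tends to zero.

The case $i=0$ gives $g(k)\le2L+o(L)$ whenever $H(k)\le L^2$. Any other order has $N/2<H(k)\le N$ for some $i\ge1$. If it had $g(k)>0$, then for large $n$

$$H_F(k_0)+H_S(k_0)\ge H(k)-1-|T|\ge N/3.$$

The right side of (B.3) would then be at most $AN^{1/2}-aN^{3/4}<0$, a contradiction. ∎

*Proof of Theorem 2(ii).* For normal errors we combine a likelihood-ratio bound with a union bound, as is customary in work on description length (see Barron, Rissanen & Yu, 1998). Given $\delta>0$, choose $t'$ with $c_t\le1+\delta$ for $t>t'$. The instants up to $t'$ gain at most $\sum_{t\le t'}\eta_t^2$, whatever the order. For each $k$,

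$$\exp\Big\{\frac1{2(1+\delta)}\sum_{t'<t\le n}g_t(k)\Big\}$$

is a nonnegative supermartingale for $(\mathcal G_n)$, starting at 1. Its supremum is finite almost surely. By Ville's maximal inequality, the supremum exceeds $k^{1+\delta}$ with probability at most $k^{-1-\delta}$. Only orders $k\le n$ matter, so the Borel–Cantelli lemma gives $G_n\le2(1+\delta)^2\ln n+O(1)$ almost surely.

For sub-Gaussian errors, choose $t'$ with $c_t\le2$ for $t>t'$. By Lemma 3, the frozen instants gain $O(1)$ almost surely, uniformly in $n$ and $k$. So do the active instants up to $t'$.

For the set $S$ of the remaining instants we use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). It states that

$$\mathsf P\{|Q-\mathsf EQ|>z\}\le2\exp\big(-a\min\{z^2/\operatorname{tr}\boldsymbol M^2,\ z/\|\boldsymbol M\|\}\big),$$

with $a$ depending only on the error distributions. Taking $Q$ from Lemma 4 and $z=x+H_S(k)$, we get $\mathsf P\{g_S(k)>x\}\le2e^{-a'x}$ for $x>0$. The constant $a'>0$ again depends only on the error distributions. Put $\Lambda=3/a'$ and $x=\Lambda\ln n$, sum over $k\le n$, and apply the Borel–Cantelli lemma. ∎

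*Proof of Theorem 1(i) and (ii).* By the monotonicity in Lemma 2, $D_n(m,k)\ge D_n(m,m+1)-O(1)$ for $m<k\le K$. Lemma 2 and (R2) then give $I_n(k)-I_n(m)\to\infty$ almost surely, for each $k\le K$ other than $m$. For the higher orders,

$$\min_{k\ge K}I_n(k)-I_n(m)=[1+o(1)]D_n(m,K)-G_n\quad\text{almost surely}.\tag{B.4}$$

Both assertions now follow from Theorem 2(i) and (ii). ∎

## Appendix C

In this appendix the errors are normal. The variables $w_t=\eta_t/\sqrt{c_t}$, for $t>t_K$, are then independent and standard normal.

**LEMMA 6** *Choose instants $t_K<s_1<s_2<\cdots$, called sources. For each $j$ choose a real weight $\gamma_j$ and a target instant $\rho_j>s_j$ that is not a source. There is a continuation for which*

$$e_t(K+l)=\sqrt{c_t}\,\Big(w_t-\sum_{j\le l,\ \rho_j=t}\gamma_jw_{s_j}\Big)\qquad(t>t_K,\ l\ge0).$$

*Proof.* Let $z_{jt}$ be 1 at $t=s_j$, be $\gamma_j$ at $t=\rho_j$, and be zero elsewhere. Let $x_{K+j}$ vanish up to $t_K$, and determine its later entries recursively from $r_t^{\mathsf T}(K)x_{K+j}=\sqrt{c_t}\,z_{jt}$. This is possible because the $t$th entry of $r_t(K)$ is 1.

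Eliminate the first $K$ coefficients from the least-squares problem at time $t-1$. By Lemma 1, the remaining coefficients $\beta_j$ minimize

$$\sum_{t_K<s<t}\Big(w_s-\sum_j\beta_jz_{js}\Big)^2,$$

and the prediction error is $\sqrt{c_t}\,(w_t-\sum_j\beta_jz_{jt})$. The coefficients that are fitted are those with $j\le l$ and $s_j<t$. Among these, $z_{jt}\neq0$ requires $\rho_j=t$. In that case the only earlier nonzero entry of $z_j$ is at $s_j$, where all the other columns vanish. Hence $\beta_j=w_{s_j}$. ∎

A *schedule* of length $M$ is a deterministic, coordinatewise nondecreasing sequence $v(1),\dots,v(M)$ of vectors with nonnegative entries. Let $W_1,W_2,\dots$ be independent standard Brownian motions. The next proof uses the standard occupation-time method for hitting probabilities (see Mörters & Peres, 2010).

**LEMMA 7** *For every large integer $q$ there is a schedule in dimension $2q$, of length $M$ with $\ln^*M\le q+\ln^*(q^5)$, which has the following property. For every $\xi\in[-q,q]^{2q}$, with probability at least $1-3/q$ there is a step $l$ such that*

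$$|W_i(v_i(l))-\xi_i|\le2/q\qquad(i=1,\dots,2q).$$

*Proof.* We first treat two coordinates. Given $M\ge1$, we construct a schedule of length at most $\exp\{(qM)^4\}$ made of $M$ consecutive groups. Each group will contain, with probability at least $1-3/q^2$, a step at which both coordinates are within $2/q$ of $(\xi_1,\xi_2)$.

Put $R=qM$ and

$$V_j=(2q^3)^j,\qquad\omega=[1+\ln(qV_R^{1/2})]^2,\qquad U_j=(e^\omega q^3)^j.$$

In round $j=1,\dots,R$, run the two motions on the clocks $U_je^{\omega u}$ and $V_j(1+u)$, for $0\le u\le1$. Any previous round has ended by the times $U_j/q^3$ and $V_j/q^3$. Condition on the motions up to these times, and suppose that

$$|W_1(U_j/q^3)|\le U_j^{1/2},\qquad|W_2(V_j/q^3)|\le V_j^{1/2}.\tag{C.1}$$

By Chebyshev's inequality, (C.1) fails with probability at most $2/q^3$.

Let $E_u$ be the event that at parameter $u$ both coordinates are within $1/q$ of their targets. Put

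$$p_1(u)=q^{-1}(U_je^{\omega u})^{-1/2},\qquad p_2=q^{-1}V_j^{-1/2},\qquad Z=\int_0^1\frac{\mathbf 1_{E_u}}{p_1(u)p_2}\,du .$$

By (C.1) and $|\xi_i|\le q$, each target lies within a bounded number of conditional standard deviations of the conditional mean. Hence the conditional mean of $Z$ is at least an absolute constant $a_0>0$.

Given the history up to parameter $u$, the bound on the normal density shows that $E_{u+h}$ has probability at most

$$p_1(u+h)\,(1-e^{-\omega h})^{-1/2}\min\{1,p_2h^{-1/2}\}.$$

Since $(1-e^{-x})^{-1/2}\le1+x^{-1/2}$, the expected remaining part of $Z$ is at most

$$\int_0^1[1+(\omega h)^{-1/2}]\min\{p_2^{-1},h^{-1/2}\}\,dh\le2+2\omega^{-1/2}[1+\ln(1/p_2)]\le4 .$$

Apply the strong Markov property at the first $u$ for which $E_u$ occurs. It follows that some $E_u$ occurs with conditional probability at least $a_0/4$.

Sample each round, including its endpoints, so that neither clock advances by more than $1/(4q^2)$ between sample points. From the first occurrence of $E_u$ to the next sample point, each coordinate moves by more than $1/q$ with probability at most $1/4$. So, under (C.1), the round contains a successful sample point with conditional probability at least $a_0/8$.

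Let each group consist of $q$ consecutive rounds. For large $q$, a group fails with probability at most $(1-a_0/8)^q+2/q^2\le3/q^2$. Altogether, at most $R[2+4q^2(e^\omega U_R+2V_R)]$ sample points are needed. Since $\ln U_R=O(R^3\ln^2R)$, this number is at most $\exp(R^4)$ for large $q$.

We now add coordinates two at a time, starting from dimension zero and length $M_0=1$. Given a schedule of length $M_i$ in dimension $2i$, apply the construction with $M=M_i$ to two new motions. Hold the old coordinates at their $l$th step while the new pair runs through its $l$th group. The first successful step of the old schedule is independent of the new pair. Thus each stage adds at most $3/q^2$ to the failure probability, and $q$ stages give at most $3/q$.

The lengths satisfy $M_{i+1}\le\exp\{(qM_i)^4\}$. Hence $(qM_{i+1})^5\le\exp\{(qM_i)^5\}$ for large $q$, which gives $\ln^*M_q\le q+\ln^*(q^5)$. ∎

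*Proof of Theorem 2(iii).* By parts (i) and (ii), only the lower bounds are needed. Both continuations come from Lemma 6 and are built in finite blocks. Block $i$ has its sources and targets in $(n_i/2,n_i]$, where $n_i\in\mathcal N$ and $n_i\ge2n_{i-1}$.

For an order within block $i$ and a horizon beyond $n_i/2$, the earlier blocks contribute one and the same random amount $Y_i$ to the gain. Its distribution does not depend on $n_i$. We choose $n=n_i$ so large that $|Y_i|\le(\ln^*n)^{1/2}$ with probability at least $1-2^{-i}$.

*The first continuation.* Put $L=\ln^*n$ and $q=L-\lceil L^{1/2}\rceil$. For large $n$, the schedule of Lemma 7 has $\ln^*M\le L-2$, so that $M<\ln n$. Take the last $2q$ instants up to $n$ as targets, one for each coordinate.

For each step $l$ in turn, and for each coordinate $d$, introduce one regressor with the $d$th target and the weight $[v_d(l)-v_d(l-1)]^{1/2}$, where $v(0)=0$. The $2qM$ sources fit into $(n/2,n-2q]$. At the ends of the steps, the sums in Lemma 6 are jointly distributed as the $W_d(v_d(l))$. They are independent of the values $w_t$ at the targets, and those values lie in $[-q,q]$ with probability tending to one.

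By Lemma 7, with probability tending to one,

$$G_n\ge\sum_{n-2q<t\le n}c_t(w_t^2-4/q^2)-|Y_i| .$$

By the law of large numbers, the right side divided by $L$ tends to 2 in probability.

*The second continuation.* Put $M=\lfloor n/4\rfloor$ and $\gamma=(2\ln n)^{1/2}-2$. For $j=1,\dots,M$, the $j$th regressor of the block has source $n-2M+j$, target $n+1-j$ and weight $\gamma$. The targets thus run backwards in time. At the horizon $t=n+1-j$, the order that ends with this regressor has met only one target of the block, namely $t$ itself.

If $w_t$ and $\gamma w_{n-2M+j}$ both lie in $[\gamma,\gamma+1]$, it follows that $G_t\ge\gamma^2-1-|Y_i|$. These $M$ events are independent, and each has probability at least

$$a\gamma^{-1}e^{-(\gamma+1)^2/2}\ge ae^{\gamma}/(n\gamma).$$

So at least one of them occurs with probability tending to one. Since $\gamma^2\sim2\ln n$, the assertion follows. ∎

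*Proof of Theorem 1(iii).* In the first case, choose $\delta>0$ so that $\mathcal N=\{n:D_n(m,K)\le(2-\delta)\ln^*n\}$ is infinite, and take the first continuation. The right side of (B.4) is negative at $n_i$ with probability tending to one.

In the second case, define $\mathcal N$ with $\ln n$ in place of $\ln^*n$, and take the second continuation. Since $D_t(m,K)$ is nondecreasing, with probability tending to one the right side of (B.4) is negative at some $t\in(n_i/2,n_i]$. Events whose probabilities tend to one occur infinitely often almost surely. ∎
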